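# A CENTRAL LIMIT THEOREM FOR RANDOMLY-SHIFTED OPTIMAL CUBATURE RULES WITH NONNEGATIVE WEIGHTS, IN TWO OR MORE DIMENSIONS

Claude

*Autonomous unpublished manuscript*

### ABSTRACT

A random shift modulo 1 turns an integration rule into an unbiased estimator, but the error need not be asymptotically normal. In one dimension, normality fails even for the best rule. We show that in every fixed dimension $s\ge2$, optimality forces normality. Consider $n$-point rules with nonnegative weights whose worst-case error, in the Korobov space of integer smoothness $\alpha$, is asymptotically minimal among all such rules. Under a single random shift, their standardized error converges to the normal law for every smooth integrand that satisfies the boundary conditions of order $\alpha$ (there are none for $\alpha=1$) and whose highest mixed derivative has a nonzero integral. Student intervals are then asymptotically exact with as few as two shifts. No algebraic structure is assumed for the points. If the squared worst-case error is within a factor $1+\varepsilon\le2$ of the minimum, the limiting Wasserstein distance to the normal law is $O(\varepsilon^{1/4})$. For each such $\varepsilon>0$, exact normality can fail.

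## 1 INTRODUCTION

Users of randomized quasi-Monte Carlo (RQMC) usually spend their budget on a large point set, randomize it a few times, and report a Student interval. The interval has the right coverage when the error of one randomization is close to normal. For a random shift, all the function values are driven by a single random vector, so there is no evident reason for a central limit theorem (CLT). This paper asks whether the design goal of a rule, a small variance, can itself determine the distribution of the error.

CLTs are available for Latin hypercube sampling (Owen 1992), for nets under nested scrambling (Loh 2003), and when the number of randomizations grows (Nakayama and Tuffin 2024). Pan (2025) obtains intervals for randomized digital nets from quantiles instead. For a random shift, L'Ecuyer and Tuffin (2009) proved that the standardized error of the one-dimensional lattice rule converges to a Bernoulli polynomial of a uniform variable. They also found spline distributions for linear functions in higher dimensions, and left the behavior of general smooth functions open. L'Ecuyer, Munger, and Tuffin (2010) gave further non-normal examples. Student intervals nevertheless performed well in the experiments of L'Ecuyer et al. (2023).

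The closest positive results come from discrepancy theory. Beck (2014) proved CLTs for planar lattices defined by quadratic irrationals. Levin (2013) proved one for the number of points of an algebraic lattice in a random box, using the $S$-unit theorem. These proofs depend on the arithmetic of the points. For arbitrary planar sets, Hinrichs (2026) gives a distributional lower bound. Optimal sets have been computed in small planar cases (Hinrichs and Oettershagen 2016), but no description of optimal rules is available for large $n$.

Here we find the limiting error distribution of optimal rules without such a description. For $s\ge2$ and a nondegenerate smooth integrand, it is normal. The reason is that the nodes in any small box can be rescaled into a new rule, which cannot beat the optimum. If the whole rule is optimal, nearly all boxes must therefore carry the same variance. This makes the quadratic variation of a martingale asymptotically constant. Comparisons of this kind are used to prove equidistribution of energy in other variational problems (Alberti, Choksi, and Otto 2009). Our martingale comes from the Haar expansion that underlies the method of Roth (1954).

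Optimality is always meant among rules with nonnegative weights. An equal-weight rule, such as a lattice rule, is covered to the extent that it approaches this optimum. We do not prove that equal-weight rules can attain it.

Section 2 fixes the notation, and Section 3 states the theorem. Section 4 develops the localization argument, which Section 5 applies to nearly optimal rules. Section 6 completes the proof and gives examples. Section 7 concludes.

## 2 RANDOMLY-SHIFTED RULES

Fix integers $s\ge2$ and $\alpha\ge1$. We identify $[0,1)^s$ with the torus and write $e(t)=\exp(2\pi\mathrm i t)$. A *rule of size $n$* is a measure $Q=\sum_{i=1}^n w_i\delta_{x_i}$ with $w_i\ge0$ and $\sum_iw_i=1$. Put $\hat Q(h)=\sum_iw_ie(h\cdot x_i)$ for $h\in\mathbb Z^s$.

To estimate $\mu=\int f$, we shift all nodes by one uniform vector $U=(U_1,\dots,U_s)$ (Cranley and Patterson 1976). The error is $g(U)$, where, in $L^2$,

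$$g(u)=\sum_{i=1}^nw_if\big((x_i+u)\bmod1\big)-\mu=\sum_{h\ne0}\hat f(h)\hat Q(h)e(h\cdot u).\tag{1}$$

With $r(h)=\prod_j\max(1,|h_j|)$, our figure of merit is

$$P(Q)=\sum_{h\ne0}|\hat Q(h)|^2r(h)^{-2\alpha}.$$

This is the squared worst-case error in the Korobov space with squared norm $\sum_hr(h)^{2\alpha}|\hat f(h)|^2$. For a lattice rule it is the usual criterion $P_{2\alpha}$. It is also the variance of $g(U)$ for the integrand

$$f_\alpha(u)=\prod_{j=1}^s\big(1+(2\pi)^\alpha B_\alpha(u_j)/\alpha!\big),$$

where $B_\alpha$ is the Bernoulli polynomial.

Let $P^*(n)$ be the minimum of $P$ over rules of size $n$. It is attained by compactness, and it is nonincreasing in $n$. We use the known estimate

$$0<\liminf_{n\to\infty}\frac{n^{2\alpha}P^*(n)}{(\log n)^{s-1}}\le\limsup_{n\to\infty}\frac{n^{2\alpha}P^*(n)}{(\log n)^{s-1}}<\infty.\tag{2}$$

The lower bound is due to Bykovskii and holds for arbitrary weights; see Dũng, Temlyakov, and Ullrich (2018, Chapter 8). The upper bound is attained along geometric sequences of sizes by digital nets. See Hinrichs et al. (2016) for $\alpha=1$, and Goda, Suzuki, and Yoshiki (2016) for $\alpha\ge2$.

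Let $\mathcal F_\alpha$ be the class of real functions on $[0,1]^s$ with two properties:

- The mixed partial derivatives of order at most $\alpha$ in each variable are continuous.
- For each $j$ and each $0\le l\le\alpha-2$, the derivative $\partial_j^lf$ takes the same values at $u_j=0$ and at $u_j=1$.

Thus $\mathcal F_1$ requires no periodicity. Define

$$J(f)=\int_{[0,1]^s}\partial_1^\alpha\cdots\partial_s^\alpha f(u)\,du.$$

For $\alpha=1$, this is the alternating sum of the values of $f$ at the corners of the cube. In one dimension it is $f^{(\alpha-1)}(1)-f^{(\alpha-1)}(0)$, the leading coefficient in the expansion of L'Ecuyer and Tuffin (2009).

## 3 ERROR DISTRIBUTION FOR OPTIMAL RULES

In the following statement, $n$ may tend to infinity through any set of integers.

**Theorem 1** *Let $s\ge2$, and let $f\in\mathcal F_\alpha$ satisfy $J(f)\ne0$. Put*

$$\sigma_n=(2\pi)^{-\alpha s}|J(f)|\,P^*(n)^{1/2}.$$

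*Let $Q_n$ be rules of size $n$, with errors $g_n(U)$. Suppose that $\limsup_nP(Q_n)/P^*(n)\le1+\varepsilon$, where $0\le\varepsilon\le1$.*

*(i) For each $n$, the shift $U$ can be coupled with a standard normal variable $Z_n$, independent of $(U_2,\dots,U_s)$, so that*

$$\limsup_{n\to\infty}\mathbb E\big[(g_n(U)/\sigma_n-Z_n)^2\big]\le C\sqrt\varepsilon,$$

*where $C$ depends only on $s$, $\alpha$ and $f$.*

*(ii) If $\varepsilon=0$, then $\operatorname{Var}[g_n(U)]\sim\sigma_n^2$, and $g_n(U)/\sigma_n$ converges in distribution to $N(0,1)$. In particular, this holds for every sequence of minimizers of $P$.*

*(iii) If $\varepsilon=0$ and $m\ge2$ is fixed, the Student statistic computed from $m$ independent shifts of $Q_n$ converges in distribution to the Student law with $m-1$ degrees of freedom.*

The proof occupies the next three sections. Unless indicated otherwise, $C$ denotes a constant that depends only on $s$ and $\alpha$, and $\|\cdot\|$ is the $L^2$ norm.

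## 4 HAAR DECOMPOSITION AND LOCALIZATION

Let $\rho(h)=\prod_{j:h_j\ne0}(\mathrm ih_j)^\alpha$, so that $|\rho(h)|=r(h)^\alpha$. Let $T$ be the operator that multiplies the $h$th Fourier coefficient by $\rho(h)$. It is the tensor power of the one-dimensional operator $T\varphi=\int\varphi+(2\pi)^{-\alpha}\varphi^{(\alpha)}$. To a rule $Q$ we associate the real function

$$G(u)=\sum_{h\ne0}\hat Q(h)\rho(h)^{-1}e(-h\cdot u).$$

Then $\|G\|^2=P(Q)$, and for smooth periodic $\varphi$,

$$Q(\varphi)-\int\varphi=\int G\,T\varphi.\tag{3}$$

We will prove the normal approximation for $G$ and then transfer it to $g$.

In one variable, let $E_l$ denote averaging over the dyadic intervals of length $2^{-l}$. Put $\Delta_{-1}=E_0$, and $\Delta_l=E_{l+1}-E_l$ for $l\ge0$. For vector indices, $E_\kappa$ and $\Delta_k$ are the tensor products. We write $|k|=\sum_jk_j$ and compare vectors coordinatewise. A half-open dyadic box has *shape* $\kappa\in\mathbb N_0^s$ if its sides have lengths $2^{-\kappa_j}$. For $k\in\mathbb N_0^s$, the function $\Delta_kG$ is a multiple of one Haar function on each box of shape $k$.

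Let $V(l)=\binom{l+s-1}{s-1}$ be the number of shapes with $|\kappa|=l$, and set $V(l)=0$ for $l<0$. For a rule of size $n$, put

$$L=\lfloor\log_2n\rfloor,\qquad A_k=n^\alpha\Delta_kG,\qquad v(k)=\|A_k\|^2/V(L),\qquad t(k)=|k|-L.$$

By orthogonality, $\sum_kv(k)=n^{2\alpha}P(Q)/V(L)$.

We will twice use the fact that inequalities between nonnegative quadratic forms pass to tensor products. This follows by changing one factor at a time.

The first lemma shows that boxes much smaller than $1/n$ carry little variance.

**Lemma 2** *Every rule satisfies $\sum_k2^{t(k)/2}v(k)\le C\big(1+\sum_kv(k)\big)$.*

*Proof.* For $k\in\mathbb N_0^s$, let $\Phi(k)$ be the sum of $|\hat Q(h)|^2$ over the $h$ with $|h_j|\le2^{k_j}$ for all $j$. We use Wiener's positivity argument. The Fejér kernel $F$ with coefficients $\hat F(h)=\prod_j(1-2^{-k_j}|h_j|)_+$ is nonnegative, and so are the weights. Hence, for every $a\in\mathbb Z^s$,

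$$\sum_h\hat F(h-a)|\hat Q(h)|^2\le\sum_{i,l}w_iw_lF(x_i-x_l)\le\Phi(k).$$

We have $\hat F\ge2^{-s}$ on the box $\{|h_j|\le2^{k_j-1}\}$. Covering a larger box by translates of this one gives

$$\Phi(k')\le C2^{|k'|-|k|}\Phi(k)\qquad\text{for }k'\ge k.\tag{4}$$

Let $k(h)$ have coordinates $\lceil\log_2\max(1,|h_j|)\rceil$, so that $r(h)\le2^{|k(h)|}\le2^sr(h)$. In $\sum_{|k|=L}\Phi(k)$, the vector $h$ is counted $V(L-|k(h)|)\le Cn^{2\alpha}r(h)^{-2\alpha}$ times. Treating $h=0$ separately, we see that this sum is at most $C\Omega$, where $\Omega=V(L)+n^{2\alpha}P(Q)$.

For $t\ge0$, every $k'$ with $|k'|=L+t$ dominates some $k$ with $|k|=L$. Each such $k$ is dominated by $V(t)$ of these vectors. By (4),

$$\sum_{|k(h)|=L+t}|\hat Q(h)|^2\le C2^tV(t)\,\Omega.$$

Since $3/2-2\alpha<0$, summation over $t$ gives

$$\sum_{h\ne0}|\hat Q(h)|^2r(h)^{1/2-2\alpha}\le n^{1/2}P(Q)+Cn^{1/2-2\alpha}\Omega\le Cn^{1/2-2\alpha}\Omega.\tag{5}$$

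In one variable, for $l\ge0$, comparison of the two halves of each dyadic interval gives

$$\|\Delta_l\varphi\|^2\le\|\varphi(\cdot+2^{-l-1})-\varphi\|^2\le C\sum_h\min(1,2^{-l}|h|)^2|\hat\varphi(h)|^2.$$

Therefore $\sum_{l\ge-1}2^{l/2}\|\Delta_l\varphi\|^2\le C\sum_h\max(1,|h|)^{1/2}|\hat\varphi(h)|^2$. Apply the tensor power of this inequality to $G$, use (5), and multiply by $2^{-L/2}n^{2\alpha}/V(L)$. $\square$

The next lemma turns the nodes in a box into a competing rule. It uses periodization by a partition of unity, as in Nguyen, Ullrich, and Ullrich (2017). The point is that the fine scales lose only a factor arbitrarily close to 1.

**Lemma 3** *For each $\delta\in(0,1)$ there is an integer $K\ge2$ with the following property. Define*

$$\omega(l,k)=\begin{cases}K4^{-l}&\text{if }k=-1,\\0&\text{if }0\le k<l,\\K&\text{if }l\le k<l+K,\\1+\delta&\text{if }k\ge l+K.\end{cases}$$

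*Suppose that a box $W$ of shape $\kappa$ contains at most $N'$ nodes of a rule $Q$, where $N'\ge1$ and $P^*(N')\le1$. Then*

$$|W|^{2\alpha}\big(1-P^*(N')^{1/2}\big)^2P^*(N')\le\sum_k\Big(\prod_j\omega(\kappa_j,k_j)\Big)\frac1{|W|}\int_W(\Delta_kG)^2.$$

*Proof.* Choose $\eta>0$ with $(1+\eta)^{2\alpha+4}\le1+\delta$. Take a smooth $\psi\ge0$, supported in $(0,1+\eta)$, such that $\sum_{i\in\mathbb Z}\psi(y+i)=1$. For a dyadic interval $I=[a,a+2^{-l})$, put $\ell=|I|/(1+\eta)$. For periodic $\varphi$, define

$$S_I\varphi(x)=\ell^{-1}(\psi\varphi)\big((x-a)/\ell\big)\quad\text{on }I,$$

and $S_I\varphi=0$ outside $I$. Then $\int S_I\varphi=\int\varphi$.

Let $S_W$ be the tensor product of these operators over the sides of $W$. The formula $Q_W(\varphi)=Q(S_W\varphi)$ defines a nonnegative measure with at most $N'$ atoms. Let $z$ be its mass, and put

$$\tilde P=(z-1)^2+\sum_{h\ne0}|\hat Q_W(h)|^2r(h)^{-2\alpha}.$$

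Either $(z-1)^2\ge P^*(N')$, or else $z>1-P^*(N')^{1/2}$ and $Q_W/z$ is a rule. In both cases,

$$\tilde P\ge\big(1-P^*(N')^{1/2}\big)^2P^*(N').\tag{6}$$

Put $R_I=TS_IT^{-1}$, and let $R_W$ be the tensor product. By (3),

$$Q_W(\varphi)-\int\varphi=\int G\,R_WT\varphi.$$

Taking $T\varphi=e(h\cdot u)$ and summing the squared moduli over $h$ gives $\tilde P=\|R_W^*G\|^2$.

It remains to bound $R_I^*$. Write $\chi=T\varphi$. By Leibniz's formula,

$$(2\pi)^{-\alpha}(\psi\varphi)^{(\alpha)}=\psi\chi+\Gamma\chi.$$

The operator $\Gamma:L^2[0,1)\to L^2(0,1+\eta)$ is compact, because it involves only $\int\chi$ and the derivatives of $\varphi$ of order less than $\alpha$. Also $\|\psi\chi\|\le\|\chi\|$, because $\sum_i\psi(y+i)^2\le1$.

The function $\psi\chi+\Gamma\chi$ has integral zero. Hence, for $b\in L^2[0,1)$,

$$\int b\,R_I\chi=\int b\int\chi+\ell^{-\alpha}\int_0^{1+\eta}\gamma\,(\psi\chi+\Gamma\chi),\qquad\gamma(y)=\sum_{k\ge l}(\Delta_kb)(a+\ell y).$$

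Split $\gamma=\gamma'+\gamma''$, where $\gamma''$ contains the terms with $k\ge l+K$. Then $\gamma''$ is orthogonal to all functions that are constant on each of the $2^K$ equal parts of $(0,1+\eta)$. By compactness, $\|\Gamma^*\gamma''\|\le\eta\|\gamma''\|$ for all sufficiently large $K$, uniformly in $I$ and $b$. Thus

$$\|R_I^*b\|\le\Big|\int b\Big|+\ell^{-\alpha}\big((1+\|\Gamma\|)\|\gamma'\|+(1+\eta)\|\gamma''\|\big).$$

We have $\|\gamma''\|^2=(1+\eta)\sum_{k\ge l+K}|I|^{-1}\int_I(\Delta_kb)^2$, and similarly for $\gamma'$. Square the bound, using $(x+y)^2\le(1+\eta)x^2+(1+1/\eta)y^2$ with $x$ the term in $\gamma''$. For $K$ large enough, this gives

$$|I|^{2\alpha}\|R_I^*b\|^2\le\sum_{k\ge-1}\omega(l,k)\frac1{|I|}\int_I(\Delta_kb)^2.$$

Take the tensor product over the sides of $W$ and use (6). $\square$

## 5 LOCAL VARIANCE OF NEARLY OPTIMAL RULES

Put $c_n=n^{2\alpha}P^*(n)/V(\lfloor\log_2n\rfloor)$ and $c=\liminf_nc_n$. By (2), $0<c<\infty$. In this section we consider sequences of rules for which

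$$\limsup_{n\to\infty}\sum_kv(k)\le(1+\varepsilon)c,\qquad0\le\varepsilon\le1.\tag{7}$$

Fix an integer $D\ge1$. A *window* is a dyadic box of volume $2^{D-L}$. From now on, $\kappa$ ranges over the shapes with $|\kappa|=L-D$. We choose a random window $W$ by taking $\kappa$ uniformly, and then a box of that shape uniformly. Let $N_W$ be its number of nodes. The mean of $N_W$ is $N=n2^{D-L}\ge2^D$. Define

$$X=\frac{N_W}N,\qquad Y_\kappa=\frac1{V(D)}\sum_{k\ge\kappa}E_\kappa(A_k^2),\qquad p(k)=\frac{\#\{\kappa:\kappa\le k\}}{V(D)}.$$

Let $Y$ be the value of $Y_\kappa$ on $W$. Thus $X$ measures the local density of nodes, and $Y$ the local variance. We have

$$\mathbb E[X]=1,\qquad\mathbb E[Y]=\frac{V(L)}{V(L-D)}\sum_kp(k)v(k).\tag{8}$$

We write $o_*(1)$ for a quantity $a_{n,D}$ such that $\lim_{D\to\infty}\limsup_{n\to\infty}|a_{n,D}|=0$.

**Proposition 4** *Under (7), the following hold.*

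*(i) $\mathbb E|X-1|+\mathbb E|Y-c|\le C\sqrt\varepsilon+o_*(1)$.*

*(ii) $\sum_k|p(k)-1|v(k)\le\varepsilon c+o_*(1)$.*

*(iii) For each fixed $h_0\ge0$,*

$$\limsup_{n\to\infty}\frac{n^{2\alpha}}{V(L)}\sum_{h\ne0,\ \min_j|h_j|\le h_0}|\hat Q_n(h)|^2r(h)^{-2\alpha}\le s\varepsilon c.$$

*Proof.* Write $t_+=\max(t(k),0)$. We have

$$p(k)\le V(D+t(k))/V(D)\le(1+t_+/D)^{s-1}.\tag{9}$$

Lemma 2 therefore gives, for large $n$,

$$\sum_k(p(k)-1)_+v(k)\le C/D,\qquad\mathbb E[Y]\le(1+\varepsilon)c+o_*(1).\tag{10}$$

Multiply the inequality of Lemma 3 by $n^{2\alpha}/V(D)$. For any admissible $N'\ge N_W$, we obtain

$$\frac{N^{2\alpha}}{V(D)}\big(1-P^*(N')^{1/2}\big)^2P^*(N')\le(1+\delta)^sY+Y',\tag{11}$$

where $Y'$ collects the terms in which $k_j<\kappa_j+K$ for some $j$.

To bound $\mathbb E[Y']$, fix $k$ and sum the weights of these terms over $\kappa$. If $k\in\mathbb N_0^s$, there are at most $sK(D+t_++1)^{s-2}$ relevant shapes, each with weight at most $K^s$.

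Suppose instead that some coordinates of $k$ equal $-1$. We may assume that not all do, since $\int G=0$. Fix the corresponding coordinates of $\kappa$, and let $a$ be their sum. The weight is at most $K^s4^{-a}$. The other coordinates can be chosen in at most $(D+t_++s+a+1)^{s-2}$ ways.

In both cases, the total weight is at most $C_\delta(D+t_+)^{s-2}$. Since $V(D)$ has order $D^{s-1}$, Lemma 2 yields

$$\mathbb E[Y']\le C_\delta/D\quad\text{for large }n.\tag{12}$$

Now take $N'=\max(N_W,\lceil N/2\rceil)\ge2^{D-1}$. By the definition of $c$, the left side of (11) is at least $c\,\zeta(X)-o(1)$, uniformly as $D\to\infty$, where

$$\zeta(x)=\max(x,1/2)^{-2\alpha}.$$

Put $\Xi=Y-c\,\zeta(X)$. Since $\delta$ is arbitrary, (10)–(12) show that the negative part of $\Xi$ has mean $o_*(1)$.

For all $x\ge0$,

$$\zeta(x)\ge1-2\alpha(x-1)+\frac{(x-1)^2}{1+x}.$$

For $x\le1/2$, this follows from $4^\alpha\ge2+2\alpha$. For $x\ge1/2$, it follows from

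$$x^{-2\alpha}\ge1+2\alpha(1/x-1)=1-2\alpha(x-1)+2\alpha(x-1)^2/x.$$

Taking expectations and using $\mathbb E[X]=1$, we get

$$c+c\,\mathbb E\Big[\frac{(X-1)^2}{1+X}\Big]+\mathbb E|\Xi|\le\mathbb E[Y]+o_*(1)\le(1+\varepsilon)c+o_*(1).\tag{13}$$

The Cauchy–Schwarz inequality now gives $\mathbb E|X-1|\le\sqrt{2\varepsilon}+o_*(1)$. Since $\zeta$ is Lipschitz and $\zeta(1)=1$, part (i) follows.

By (8) and (13), $\sum_kp(k)v(k)\ge c-o_*(1)$. Combine this with (7), (10) and the identity $|p-1|=2(p-1)_++1-p$ to obtain (ii).

For (iii), fix a coordinate $j$ and an integer $K_0\ge1$. If $k_j<K_0$, then $p(k)\le K_0(D+t_++1)^{s-2}/V(D)$. Hence $\sum_{k_j<K_0}p(k)v(k)=o_*(1)$. By (ii),

$$\limsup_{n\to\infty}\sum_{k_j<K_0}v(k)\le\varepsilon c.$$

In variable $j$, let $\Pi$ be the projection on the frequencies $|h_j|\le h_0$. It has finite rank in that variable, so the operator norm of $\Pi-\Pi E_{K_0}$ tends to zero as $K_0\to\infty$. It follows that $\limsup_nn^{2\alpha}\|\Pi G\|^2/V(L)\le\varepsilon c$. Sum over $j$. $\square$

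To pass from the hypothesis of Theorem 1 to (7), we need one auxiliary fact.

**Lemma 5** *The sequence $c_n$ converges to $c$.*

*Proof.* Take minimizers $Q_n$ along sizes for which $c_n\to c$ and $n2^{-L}\to\theta\in[1,2]$. They satisfy (7) with $\varepsilon=0$.

Fix an integer $q\ge1$. Replace each node $x$ by the $q$ nodes $((x_1+i)/q,x_2,\dots,x_s)$, $0\le i<q$, and divide its weight equally among them. The new rule has size $qn$. Its coefficient at $h$ is $\hat Q_n(h_1/q,h_2,\dots,h_s)$ if $q$ divides $h_1$, and zero otherwise. Its figure of merit is therefore at most

$$q^{-2\alpha}P(Q_n)+\sum_{h\ne0,\ h_1=0}|\hat Q_n(h)|^2r(h)^{-2\alpha}.$$

By Proposition 4(iii), the new rules also satisfy (7) with $\varepsilon=0$.

Consider their windows of volume $2^{D-L}$, where $L$ is still $\lfloor\log_2n\rfloor$. This changes the parameter $D$ in Proposition 4 by a bounded integer, which we may take to be constant along a subsequence. The mean number of nodes in a window tends to $N_{q,D}=q\theta2^D$.

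Fix $\eta>0$ and take $\delta$ small. By Proposition 4(i), (12) and Markov's inequality, for $D$ large and then $n$ large, some window has at most $(1+\eta)N_{q,D}$ nodes and satisfies $(1+\delta)^sY+Y'\le c+\eta/2$. Then (11) gives

$$P^*\big(\lceil(1+\eta)N_{q,D}\rceil\big)\le(c+\eta)V(D)N_{q,D}^{-2\alpha}\qquad\text{for all }D\ge D_0(q,\eta).$$

Fix an integer $q_0\ge1/\eta$. Every large integer $n'$ satisfies

$$(1+\eta)N_{q,D}\le n'\le(1+\eta)^2N_{q,D}$$

for some $q\in[q_0,2q_0)$ and some large $D$. Since $P^*$ is nonincreasing and $V(\lfloor\log_2n'\rfloor)\ge V(D)$, we get $c_{n'}\le(c+\eta)(1+\eta)^{4\alpha}$. Let $\eta\to0$. $\square$

## 6 NORMAL APPROXIMATION

We will reveal the binary digits of $U_1$ one at a time. The quadratic variation of the resulting martingale contains products of distinct Haar terms that share their first index. The next lemma shows that these products are negligible. It is a weak form of the "Beck gain" (Beck 1989; Bilyk, Lacey, and Vagharshakyan 2008). We include a short proof of the version we need.

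Fix $M$ and $\lambda$. A *band sum* in $d$ variables is a sum $F=\sum_kb_k$ over $k\in\{0,\dots,\Lambda-1\}^d$ such that $b_k=\Delta_kb_k$, $|b_k|\le M$, and $b_k=0$ unless $|k|$ lies in a given interval of length $\lambda$. Write $F_l=\sum_{k_1=l}b_k$.

Martingale differences satisfy $\|\sum_ld_l\|_4^2\le C\sum_l\|d_l\|_4^2$, by the inequalities of Burkholder and Minkowski. Applying this in each variable gives, for every set of indices $\mathcal K$,

$$\Big\|\sum_{k\in\mathcal K}b_k\Big\|_4\le C_dM(\#\mathcal K)^{1/2}.\tag{14}$$

**Lemma 6** *For fixed $d$, $M$ and $\lambda$, uniformly over pairs of band sums $F=\sum b_k$ and $\tilde F=\sum\tilde b_k$, whose intervals may differ,*

$$\Big\|\sum_lF_l\tilde F_l-\sum_kb_k\tilde b_k\Big\|=o(\Lambda^{d-1})\qquad\text{as }\Lambda\to\infty.$$

*Proof.* For $d=1$ the difference is zero. For $d=2$ it is the sum of the products $b_{(l,i)}\tilde b_{(l,i')}$ with $i\ne i'$. Each product is a martingale difference of index $\max(i,i')$ in the second variable. Each value of this index occurs in $O(1)$ nonzero products. The norm is therefore $O(\Lambda^{1/2})$.

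Let $d\ge3$, and argue by induction. Let $F_{i,l}$ be the sum of the terms with $(k_1,k_2)=(i,l)$, and put $F_{i,<l}=\sum_{l'<l}F_{i,l'}$. Then

$$F_i\tilde F_i=\sum_lF_{i,l}\tilde F_{i,l}+\sum_lF_{i,l}\tilde F_{i,<l}+\sum_l\tilde F_{i,l}F_{i,<l}.$$

For fixed $u_1$, both $F_i$ and $\tilde F_i$ are band sums in $d-1$ variables. The first sum thus differs from $\sum_{k_1=i}b_k\tilde b_k$ by $o(\Lambda^{d-2})$ in norm. By symmetry, it suffices to prove that

$$\Theta=\sum_l\sum_iF_{i,l}\tilde F_{i,<l}$$

has norm $o(\Lambda^{d-1})$. The terms with different $l$ are orthogonal, so

$$\|\Theta\|^2=\sum_{i,i'}\sum_l\int F_{i,l}F_{i',l}\,y_l,\qquad y_l=\tilde F_{i,<l}\tilde F_{i',<l}.$$

By (14), $\|F_{i,l}F_{i',l}\|=O(\Lambda^{d-3})$ and $\|y_l\|=O(\Lambda^{d-2})$. The pairs with $|i-i'|\le\lambda$ therefore contribute $O(\Lambda^{2d-3})$ in total.

Suppose that $|i-i'|>\lambda$. Divide the range of $l$ into $q$ intervals of length $O(\Lambda/q)$. On an interval that begins at $l_0$, (14) gives $\|y_l-y_{l_0}\|=O(q^{-1/2}\Lambda^{d-2})$. Replacing each $y_l$ by the corresponding $y_{l_0}$ thus costs $O(q^{-1/2}\Lambda^{2d-4})$ for this pair.

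No index $(k_2,\dots,k_d)$ carries a nonzero term in both $F_i$ and $F_{i'}$. Apply the induction hypothesis to their parts with $k_2$ in one interval. It shows that the sum of $F_{i,l}F_{i',l}$ over that interval has norm $o(\Lambda^{d-2})$. Altogether,

$$\|\Theta\|^2\le\big(O(q^{-1/2})+q\,o(1)\big)\Lambda^{2d-2}.$$

Let $\Lambda\to\infty$ and then $q\to\infty$. $\square$

**Proposition 7** *Under (7), the shift $U$ can be coupled with standard normal variables $Z_n$, independent of $(U_2,\dots,U_s)$, so that*

$$\limsup_{n\to\infty}\mathbb E\Big[\big(n^\alpha V(L)^{-1/2}G(U)-\sqrt c\,Z_n\big)^2\Big]\le C\sqrt\varepsilon.$$

*Proof.* We first truncate. Fix $D$ and put $M^2=2c\,4^DV(D)$. Let $b_k=A_k\mathbf 1\{|A_k|\le M\}$ if $k\in\mathbb N_0^s$ and $|t(k)|\le D$, and let $b_k=0$ otherwise. Since $|A_k|$ is constant on boxes of shape $k$, we have $b_k=\Delta_kb_k$. Thus $F=\sum_kb_k$ is a band sum, with $\Lambda=L+D+1$ and $\lambda=2D$.

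Suppose that $|A_k|>M$ on a box of shape $k$, where $|t(k)|\le D$. Then every window containing that box has $Y>M^24^{-D}/V(D)=2c$. The indices with $t(k)<-D$ or $k\notin\mathbb N_0^s$ have $p(k)=0$. Those with $t(k)>D$ contribute $o_*(1)$ to $\sum_kp(k)v(k)$, by (9) and Lemma 2. Since $Y\mathbf 1\{Y>2c\}\le2|Y-c|$, Proposition 4(i) gives

$$\frac1{V(L)}\sum_kp(k)\|A_k-b_k\|^2\le\mathbb E[Y\mathbf 1\{Y>2c\}]+o_*(1)\le C\sqrt\varepsilon+o_*(1).\tag{15}$$

By orthogonality and Proposition 4(ii), it follows that

$$\|n^\alpha G-F\|^2/V(L)\le C\sqrt\varepsilon+o_*(1).\tag{16}$$

Next we show that

$$\Big\|\frac1{V(L)}\sum_kb_k^2-c\Big\|_1\le C\sqrt\varepsilon+o_*(1).\tag{17}$$

Put $H_\kappa=V(D)^{-1}\sum_{k\ge\kappa}b_k^2$. We compare in $L^1$, after division by $V(L)$, the consecutive terms of the list

$$\sum_kb_k^2,\qquad\sum_\kappa H_\kappa,\qquad\sum_\kappa E_\kappa H_\kappa,\qquad\sum_\kappa Y_\kappa,\qquad cV(L).$$

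The first difference is controlled by Proposition 4(ii), because $\sum_\kappa H_\kappa=\sum_kp(k)b_k^2$. The third is controlled by (15), because $A_k^2-b_k^2=(A_k-b_k)^2$. The fourth is at most $\mathbb E|Y-c|+o(1)$.

For the second difference, note that $H_\kappa$ is bounded uniformly in $n$. It depends only on the first $\kappa_j+2D$ digits of each $u_j$. Averaging over one variable at a time, write $H_\kappa-E_\kappa H_\kappa=\sum_jH_\kappa^{(j)}$, where $H_\kappa^{(j)}$ is the part removed at step $j$. This part is bounded, and in variable $j$ it involves only the Haar indices $\kappa_j,\dots,\kappa_j+2D-1$.

Hence $H_\kappa^{(j)}$ and $H_{\kappa'}^{(j)}$ are orthogonal when $|\kappa_j-\kappa_j'|\ge2D$. For fixed $D$, only $O(L^{2s-3})$ pairs of shapes remain. The second difference thus has norm $O(L^{s-3/2})=o(V(L))$. This proves (17).

Put $\xi_l=F_l(U)/V(L)^{1/2}$. Lemma 6, (17) and (14) give

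$$\mathbb E\Big|\sum_l\xi_l^2-c\Big|\le C\sqrt\varepsilon+o_*(1),\qquad\sum_l\mathbb E[\xi_l^4]=O(1/L)\quad\text{for fixed }D.\tag{18}$$

We finish with a Skorokhod embedding. Given $(U_2,\dots,U_s)$ and the first $l$ digits of $U_1$, the value $|\xi_l|$ is known, and the next digit determines the sign of $\xi_l$.

Take a Brownian motion $B$ independent of $(U_2,\dots,U_s)$. Set $\tau_0=0$. Let $\tau_{l+1}$ be the first time after $\tau_l$ at which $B$ has moved by $|\xi_l|$. Choose digit $l+1$ of $U_1$ so that $\xi_l=B(\tau_{l+1})-B(\tau_l)$. Use independent fair coins when $\xi_l=0$, and for all digits after the first $\Lambda$. Then $U$ is uniform, and $F(U)/V(L)^{1/2}=B(\tau_\Lambda)$.

Given the past, $\tau_{l+1}-\tau_l$ has mean $\xi_l^2$ and variance $2\xi_l^4/3$. By (18), $\tau_\Lambda-\sum_l\xi_l^2$ tends to zero in $L^2$. Consequently,

$$\mathbb E\big[(B(\tau_\Lambda)-B(c))^2\big]=\mathbb E|\tau_\Lambda-c|\le C\sqrt\varepsilon+o_*(1).$$

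Take $Z_n=B(c)/\sqrt c$ and use (16). The infimum of the mean square difference over the admissible couplings does not depend on $D$. We may therefore let $D\to\infty$. $\square$

*Proof of Theorem 1.* By Lemma 5, the rules satisfy (7). In one variable, the boundary conditions of $\mathcal F_\alpha$ and integration by parts give, for $h\ne0$,

$$\hat\varphi(h)=(2\pi\mathrm ih)^{-\alpha}\int_0^1\varphi^{(\alpha)}(u)\big(e(-hu)-1\big)\,du.$$

Apply this in every variable for which $h_j\ne0$. It shows that $\rho(h)\hat f(h)$ is bounded. By the Riemann–Lebesgue lemma, it also shows that

$$\rho(h)\hat f(h)\to\beta:=(-1)^s(2\pi)^{-\alpha s}J(f)\qquad\text{as }\min_j|h_j|\to\infty.$$

From (1),

$$\mathbb E\big[(g_n(U)-\beta G(-U))^2\big]=\sum_{h\ne0}|\rho(h)\hat f(h)-\beta|^2\,|\hat Q_n(h)|^2r(h)^{-2\alpha}.$$

Split this sum according to whether $\min_j|h_j|\le h_0$. Apply Proposition 4(iii), and let $h_0\to\infty$. After division by $\sigma_n^2=\beta^2c_nV(L)n^{-2\alpha}$, the upper limit is at most $C_f\varepsilon$.

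Now apply Proposition 7 to the uniform vector $-U\bmod1$, and multiply $Z_n$ by the sign of $\beta$. Since $c_n\to c$, this proves (i).

When $\varepsilon=0$, part (i) gives convergence of both the distribution and the second moment, which is (ii). The standardized errors from $m$ independent shifts then converge jointly to independent standard normals. The continuous mapping theorem gives (iii). $\square$

**Example 1** Let $s=2$, $\alpha=1$ and $f(u_1,u_2)=(u_1-1/2)(u_2-1/2)$. L'Ecuyer and Tuffin (2009, Example 12) simulated this case for one lattice and observed a distribution resembling a quadratic spline. Here $J(f)=1$. For asymptotically optimal rules, the error is asymptotically normal, with a standard deviation of order $n^{-1}(\log n)^{1/2}$.

Similarly, in any dimension $s\ge2$, the theorem with $\alpha=1$ applies to $f(u)=\exp(\sum_ja_ju_j)$ when all $a_j\ne0$. In that case $J(f)=\prod_j(\exp(a_j)-1)$. $\square$

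**Example 2** The condition $s\ge2$ is necessary. In one dimension, the equally spaced rule with equal weights is optimal (Zhensykbaev 1977). Its standardized error converges to a multiple of the bounded variable $B_\alpha(U)$ (L'Ecuyer and Tuffin 2009, Proposition 1). There is only one shape of each volume in that case, so the variance cannot spread over many scales. $\square$

**Example 3** No factor $1+\varepsilon>1$ guarantees a normal limit. Fix $\varepsilon\in(0,1]$ and take $f=f_\alpha$, for which $\sigma_n^2=P^*(n)$. Let $Q_n$ be minimizers and put $a_n=(\varepsilon P^*(n)/2)^{1/2}$. Multiply the weight of each node $x$ by $1+2a_n\cos(2\pi x_2)$, and divide by the total mass $z_n=1+o(1)$. For large $n$ this gives a rule $Q_n'$. With $h^*=(0,1,0,\dots,0)$,

$$z_n\hat Q_n'(h)=\hat Q_n(h)+a_n\hat Q_n(h+h^*)+a_n\hat Q_n(h-h^*).$$

Apart from the two occurrences of $\hat Q_n(0)=1$, the added terms have norm $O(a_n\sigma_n)=o(\sigma_n)$ in the weighted sum that defines $P$. Also $\hat Q_n(h^*)=o(\sigma_n)$, by Proposition 4(iii). Hence $P(Q_n')/P^*(n)\to1+\varepsilon$.

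Apply Theorem 1(i) to the minimizers. Since $|\hat f_\alpha(h^*)|=1$, the error of $Q_n'$ divided by $\sigma_n$ converges in distribution to

$$Z+\sqrt{2\varepsilon}\cos(2\pi U_2),$$

where $Z$ is standard normal and independent of $U_2$. The characteristic function of this sum has a Bessel factor with real zeros, so the limit is not normal. $\square$

## 7 CONCLUSION

In two or more dimensions, a rule that asymptotically minimizes the Korobov criterion among rules with nonnegative weights has an asymptotically normal error under one random shift, for integrands in $\mathcal F_\alpha$ with $J(f)\ne0$. The bounded limit laws of optimal one-dimensional rules are thus particular to that dimension. Nearly optimal rules have nearly normal errors, but the optimal convergence order alone does not give a CLT.

Several questions remain. The proof gives no efficient construction of the rules and no convergence rate in $n$. It does not identify the limit when $J(f)=0$, as for additive functions. It also does not cover minimizers within the smaller class of equal-weight rules, because the localization in Lemma 3 changes the weights near the boundary of a window. An equal-weight version of that lemma is the missing step for such an extension.
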